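# Block Gibbs sampling versus classical Monte Carlo for Bayesian random effects models: A lower bound and the worst-case penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tan and Hobert (2009) argued that the block Gibbs sampler for the one-way random effects model can be trusted as much as classical (iid) Monte Carlo. This paper determines how far that comparison extends. We fix a data set with a positive error sum of squares, and a power prior under which the posterior is proper and the chain is geometrically ergodic. We then compare the expected error of $n$ stationary Gibbs iterations with that of $n$ iid draws, over all vector-valued estimands and all norms. The ratio of the two errors is bounded below by a positive constant. Its supremum has exact order $\log\log n$, and a histogram of the two variance components attains this order. For the alternative blocking of van Dyk and Meng, the supremum is at least of order $\log n$. The method behind the lower bound also shows that the studentized regenerative estimator of a scalar posterior mean is asymptotically standard normal if and only if its iid counterpart is.

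*Key words and phrases.* Domain of attraction, Empirical process, Geometric ergodicity, Lower bound, Minorization condition, One-way model, Regeneration, Soft local time

## 1 Introduction

In the one-way random effects model, the observations are

$$Y_{ij}=\theta_i+\varepsilon_{ij},\qquad i=1,\dots,q,\quad j=1,\dots,m_i, \tag{1}$$

with $\theta_i\sim \mathrm N(\mu,\sigma_\theta^2)$ and $\varepsilon_{ij}\sim\mathrm N(0,\sigma_e^2)$, all independent. We give $(\mu,\sigma_\theta^2,\sigma_e^2)$ the improper prior density $(\sigma_\theta^2)^{-(a+1)}(\sigma_e^2)^{-(b+1)}$. The choice $(a,b)=(-\frac12,0)$ is the *standard diffuse prior*. Write $M=\sum_i m_i$, let $\bar y_i$ be the $i$th group mean, and put $\mathrm{SSE}=\sum_{i,j}(y_{ij}-\bar y_i)^2$. We assume throughout that

$$\mathrm{SSE}>0,\qquad a<0,\qquad q+2a>1,\qquad M+2a+2b>1. \tag{2}$$

The posterior, $\pi$, is then proper (Hobert and Casella, 1996).

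The *block Gibbs sampler* alternates between the full conditionals of $\sigma^2=(\sigma_\theta^2,\sigma_e^2)$ and $\xi=(\mu,\theta)$. Tan and Hobert (2009), hereafter T&H, gave conditions under which this chain is geometrically ergodic. They also used regeneration to obtain valid standard errors for scalar functions with $2+\alpha$ posterior moments. Their aim was to put the sampler on an equal footing with iid sampling. In their discussion they mention a second sampler, due to van Dyk and Meng (2001), whose blocks are $(\mu,\sigma^2)$ and $\theta$. We call it the *alternative sampler*.

A single run is usually used for many quantities at once, such as all the bins of a histogram. We therefore ask whether the equal footing holds for all estimands and all run lengths together. An *estimand* will be a $\pi$-integrable function $g$, not almost surely constant, with values in a finite-dimensional normed space. Let $\{X_i\}$ be the block Gibbs chain with $X_0\sim\pi$, and let $\{X_i^*\}$ be iid from $\pi$. Define

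$$\mathcal E_n(g)=\mathrm E\Big\|\sum_{i=0}^{n-1}\big(g(X_i)-\mathrm E_\pi g\big)\Big\|,\qquad 
\mathcal E_n^*(g)=\mathrm E\Big\|\sum_{i=0}^{n-1}\big(g(X_i^*)-\mathrm E_\pi g\big)\Big\|. \tag{3}$$

Under the maximum norm, for example, $\mathcal E_n(g)/n$ is the expected largest error in a list of ergodic averages. The worst-case penalty for using the Markov chain is

$$\kappa(n,d)=\sup\frac{\mathcal E_n(g)}{\mathcal E_n^*(g)},$$

where the supremum is over all estimands and all norms in dimension at most $d$. Let $\kappa'(n,d)$ be the same quantity for the alternative sampler.

Under the standard diffuse prior, Román and Hobert (2012) proved that the block Gibbs chain is geometrically ergodic when $q\ge3$ and $M\ge q+2$. In that case Propositions 1 and 3–6 yield the following.

**Corollary 1.** *Adopt the standard diffuse prior, and suppose that $q\ge3$, $M\ge q+2$ and $\mathrm{SSE}>0$. There are constants $0<c<C<\infty$, depending only on the data, such that*

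1. *$\mathcal E_n(g)\ge c\,\mathcal E_n^*(g)$ for every $n$, every estimand and every norm;*
2. *for all $n,d\ge1$,*
$$c\log\big(2+\min\{d,\log n\}\big)\le\kappa(n,d)\le C\log\big(2+\min\{d,\log n\}\big);$$
3. *$\kappa'(n,d)\ge c\log\min\{d,n\}$ whenever $\min\{d,n\}\ge C$.*

Thus the block Gibbs sampler never beats iid sampling by more than a constant factor. It cannot match iid sampling up to a constant factor either, but it misses by only $\log\log n$. Moving $\mu$ to the other block raises the penalty to at least order $\log n$.

The proof of the first statement also settles how far T&H's moment condition can be relaxed. Proposition 2 shows that, for a geometrically ergodic block Gibbs chain, their studentized estimator is asymptotically standard normal exactly when $g$ is in the domain of attraction of the normal law. Consider $g=\sigma_\theta^2$ in the setting of Corollary 1. Its posterior mean exists when $q\ge5$, and the $2+\alpha$ condition holds when $q\ge7$. The standard normal limit holds if and only if $q\ge6$.

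Earlier work on vector-valued estimands mostly concerns upper bounds. The independent-block technique (Yu, 1994) compares a geometrically mixing chain with iid sampling at the cost of a logarithmic factor. Levental (1988), Adamczak (2008), Bertail and Portier (2019) and Jerison (2026) control empirical processes through regeneration. Naor, Rao and Regev (2020) obtain dimension-free moment bounds from a spectral gap for functions with values in $L_p$ spaces. In the other direction, Liu, Wong and Kong (1994) showed that a square integrable scalar function of one block has nonnegative autocorrelations, which bounds its Monte Carlo variance from below. We know of no earlier lower bound covering all norms, and of no determination of the worst-case penalty for a sampler used in practice.

As for Proposition 2, Bradley (1988) proved a central limit theorem (CLT) for $\rho$-mixing sequences with infinite variance, and Bednorz, Łatuszyński and Latała (2008) characterized the $\sqrt n$-CLT in terms of tour sums. Our addition is a necessary and sufficient condition on $g$ itself for the studentized regenerative estimator.

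Section 2 shows how to rank the states within a regeneration tour. Section 3 uses the ranking to prove the lower bound and the result on standard errors. Upper bounds are derived in Section 4, and the examples that force the two penalties are given in Section 5. Section 6 is a brief discussion. Appendix A collects facts about sums of independent vectors, and Appendix B contains calculations for the one-way model.

## 2 Ranking the States in a Tour

### 2.1 Two-variable Gibbs chains and their tours

Let $\pi(u,w)$ be a density on a Euclidean space. The associated Gibbs chain $X_i=(U_i,W_i)$ draws $U_{i+1}\sim\pi(\cdot\mid W_i)$ and then $W_{i+1}\sim\pi(\cdot\mid U_{i+1})$. Denote its Markov operator by $K$. We use two conditions.

**(G)** The norm $\rho$ of $K$ on the mean-zero functions in $L_2(\pi)$ is less than 1.

**(M)** There are a function $s\ge0$ with $\bar s:=\mathrm E_\pi s(W)>0$ and a density $\nu_1$ such that $\pi(u\mid w)\ge s(w)\nu_1(u)$.

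Geometric ergodicity implies (G). Indeed, the $W$-chain is then reversible and geometrically ergodic, so its operator has norm less than 1 on the mean-zero functions (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). That norm is $\rho^2$, because $K=P_WP_U$ and $KK^*=P_WP_UP_W$, where $P_U$ and $P_W$ are the two conditional expectations.

For the block Gibbs sampler, $(U,W)=(\sigma^2,\xi)$, and T&H's minorization has the form (M). For the alternative sampler, $U=(\mu,\sigma^2)$ and $W=\theta$. There (M) holds because $\pi(u\mid w)$ is bounded below on a product of two small balls.

Conditions (G) and (M) are in force through Section 4.1. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the chain and the minorization, but never on $n$, the estimand, the dimension or the norm. The symbol $\asymp$ denotes equality up to such constants.

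We split the chain as in Mykland, Tierney and Yu (1995). Given $W_i$, draw $\delta_i\sim\text{Bernoulli}(s(W_i))$. Then draw $U_{i+1}$ from $\nu_1$ if $\delta_i=1$, and from the residual density otherwise. A tour ends at each $i$ with $\delta_i=1$, and the next begins with a draw from $\nu(u,w)=\nu_1(u)\pi(w\mid u)$.

Let $T$ denote a tour started from $\nu$, and let $N$ be its length. In the stationary split chain indexed by $\mathbb Z$, let $T^0$ be the tour that covers time 0. Since $\Pr(\delta_{-i-1}=1)=\bar s$,

$$\Pr\big(T^0\in A,\ T^0\text{ starts at time }-i\big)=\bar s\,\Pr(T\in A,\ N>i),\qquad i\ge0. \tag{4}$$

In particular, the mean occupation measure of $T$ is $\pi/\bar s$, and $\nu\le\pi/\bar s$.

### 2.2 A height function

Given a function $V$ on the state space, rank the entries of any finite string of states in decreasing order of $V$, breaking ties by time. The highest entry has rank 1. The next result provides a $V$ under which every state is likely to be near the top of its own tour.

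**Lemma 1.** *There are a measurable $V\ge1$ and a $\beta<1$ such that the rank $\mathcal R$ of $X_0$ in $T^0$ satisfies*

$$\Pr(\mathcal R\ge k\mid X_0)\le C\beta^k\quad\text{almost surely, for all }k\ge1. \tag{5}$$

*Proof.* Let $Q(x,\cdot)=K(x,\cdot)-s(w)\nu(\cdot)$, so that $0\le Q\le K$. We claim that $\|Q\|<1$ on $L_2(\pi)$. If not, there are $f_m\ge0$ with $\|f_m\|_2=1$ and $\|Qf_m\|_2\to1$. Since

$$\|Qf_m\|_2^2\le\|Kf_m\|_2^2\le1-(1-\rho^2)\mathrm{Var}_\pi f_m,$$

we have $f_m\to1$ in $L_2(\pi)$. Then $\|1-s\|_2=\|Q1\|_2=1$, contradicting $\bar s>0$.

Fix $\lambda\in(\|Q\|,1)$. The operator $A=\sum_{j\ge1}\lambda^{-j}(Q^j+Q^{*j})$ is bounded and preserves nonnegativity. Using the iteration known in harmonic analysis as Rubio de Francia's algorithm, put

$$V=\sum_{k\ge0}(1+\|A\|)^{-k}A^k1 .$$

Then $V\in L_2(\pi)$, $V\ge1$ and $AV\le(1+\|A\|)V$. Hence $Q^jV+Q^{*j}V\le C\lambda^jV$ almost everywhere.

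For $j\ge1$, $Q^jV(X_0)$ is the conditional expectation of $V(X_j)I\{T^0\text{ covers }j\}$ given $X_0$, and $Q^{*j}V(X_0)$ is the same quantity for $-j$. By Markov's inequality,

$$\Pr\big(T^0\text{ covers }j,\ V(X_j)\ge V(X_0)\mid X_0\big)\le C\lambda^{|j|},\qquad j\ne0.$$

If $\mathcal R\ge k\ge2$, then this event occurs for some $j$ with $|j|\ge(k-1)/2$. Summing gives (5) with $\beta=\sqrt\lambda$. $\square$

We record three consequences. First, $j$ consecutive $\delta_i$s all vanish with probability $\mathrm E_\pi Q^j1\le\lambda^j$. Second, let $T_{(k)}$ be the entry of rank $k$ in $T$. Then (4) and (5) give

$$\Pr\big(N\ge k,\ T_{(k)}\in A\big)=\bar s^{-1}\Pr(\mathcal R=k,\ X_0\in A)\le C\beta^k\pi(A). \tag{6}$$

Third, a bound on the rank removes the length bias of $T^0$, since (4) implies

$$\Pr(T^0\in A,\ \mathcal R\le k)\le k\Pr(T\in A). \tag{7}$$

## 3 A Lower Bound for Every Estimand

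In this section $\mathrm E_\pi g=0$ in all derivations. We write $S(\cdot)$ for the sum of $g$ over a string of states, and $S_1,S_2,\dots$ for the iid tour sums of the chain started from $\nu$. These have mean zero.

It is convenient to measure iid sums in a symmetrized form. For an integrable random vector $\zeta$, define

$$\phi_\zeta(t)=\mathrm E\Big\|\sum_{j=1}^{\Pi(t)}r_j\zeta_j\Big\|.$$

Here the $\zeta_j$ are copies of $\zeta$, the $r_j$ are fair random signs, $\Pi(t)$ is Poisson with mean $t$, and all are independent. We abbreviate $\phi_{g(X)}$, for $X\sim\pi$, to $\phi_g$. The properties of $\phi$ are listed in Lemma 3 of Appendix A. One of them is that $\phi_g(n)\asymp\mathcal E_n^*(g)$ for centered $g$.

### 3.1 Recovering a state from tour sums

To rule out cancellation within tours, we express one value of $g$ as a signed combination of a few tour sums. The construction relies on the fact that $(U_0,W_{-1})$ and $(U_0,W_0)$ have the same law.

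Cut $T^0$ just before $X_0$, and call the two pieces $B$ and $F$. Cut it instead just after $X_0$, and call the pieces $B'$ and $F'$. The sequence $\dots,W_{-1},U_0,W_0,U_1,\dots$ is Markov, and each $\delta_i$ is generated within the step from $W_i$ to $U_{i+1}$. So $B$ and $F$ are independent given $U_0$, while $B'$ and $F'$ are independent given $W_0$.

Now perform a new experiment. Draw $X=(U,W)\sim\pi$. Given $X$, draw the following five objects independently:

- $B$ and $F$, from their conditional laws given $U_0=U$;
- $B'$ and $F'$, from their conditional laws given $W_0=W$;
- $\delta$, from the conditional law of $\delta_{-1}$ given $(U_0,W_{-1})=(U,W)$.

With juxtaposition denoting concatenation,

$$g(X)=S(BXF')+S(B'F)-S(BF)-S(B'F'). \tag{8}$$

Each of $BXF'$, $BF$ and $B'F'$ has the law of $T^0$. The part of $X_0$ is played by $X$, by the first entry of $F$, and by the last entry of $B'$, respectively. Call these the marked entries.

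Given $X$, the three strings have the laws of $T^0$ given $X_0=X$, given $U_0=U$, and given $W_0=W$. Let $G$ be the event that each marked entry has rank at most $k_0$ in its string. By (5), we can fix $k_0$ so that $\Pr(G\mid X)\ge\frac12$ almost surely. Put

$$\zeta^{(1)}=S(BXF')I_G,\qquad\zeta^{(4)}=S(BF)I_G,\qquad\zeta^{(5)}=S(B'F')I_G.$$

It remains to treat $B'F$. Because $(U_0,W_{-1})\sim\pi$, the triple $(B',\delta,F)$ is distributed as the stretch of the stationary split chain from the start of the tour covering $-1$ to the end of the tour covering $0$. There are two cases on $G$.

If $\delta=1$, then $B'$ and $F$ are separate tours, and the marked entry of each has rank at most $k_0$ in it. Set $\zeta^{(2)}=S(B')$ and $\zeta^{(3)}=S(F)$.

If $\delta=0$, then $B'F$ is one tour, and the higher of its two marked entries has rank at most $2k_0$. Set $(\zeta^{(2)},\zeta^{(3)})=(S(B'F),0)$ if that entry lies in $B'$, and $(0,S(B'F))$ otherwise.

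Off $G$, set $\zeta^{(2)}=\zeta^{(3)}=0$. Whenever one of the five vectors is nonzero, it is the sum over the tour covering a fixed time ($-1$ for $\zeta^{(2)}$, and $0$ for the others), and the state at that time has rank at most $2k_0$. Therefore (7) and (8) give

$$g(X)I_G=\zeta^{(1)}+\zeta^{(2)}+\zeta^{(3)}-\zeta^{(4)}-\zeta^{(5)},\qquad \Pr(\zeta^{(l)}\in A)\le2k_0\Pr(S_1\in A)\ \text{ if }0\notin A. \tag{9}$$

By Lemma 3(i) and (ii), $\phi_g(n/2)\le\phi_{g(X)I_G}(n)\le5\phi_{S_1}(2k_0n)$. Subadditivity and Lemma 3(iii) then yield

$$\mathcal E_n^*(g)\le C\,\mathrm E\Big\|\sum_{t=1}^nS_t\Big\|. \tag{10}$$

### 3.2 From tours to a fixed run length

**Proposition 1.** *For a two-variable Gibbs chain satisfying (G) and (M), there is a $c>0$ such that $\mathcal E_n(g)\ge c\,\mathcal E_n^*(g)$ for all $n\ge1$, all estimands and all norms.*

*Proof.* Write $\Sigma[i,j)=\sum_{l=i}^{j-1}g(X_l)$ and $\mathcal E_k=\mathcal E_k(g)$. By (10), it suffices to prove

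$$\mathrm E\Big\|\sum_{t=1}^nS_t\Big\|\le\frac3{\bar s}\max_{k\le n}\mathcal E_k\qquad\text{and}\qquad\max_{k\le n}\mathcal E_k\le\frac{8}{\bar s(1-\rho)}\,\mathcal E_n. \tag{11}$$

For the first inequality, start the chain from $\nu$ and let $\tau\ge n$ be the total length of $n$ tours. Let $L$ be independent and uniform on $\{0,\dots,n-1\}$. Let $\tau'$ be the least integer that is at least $\tau$ and congruent to $L$ modulo $n$. Then

$$\sum_{t=1}^nS_t=\Sigma[0,L)+\sum_{\substack{0\le i<\tau\\ i\equiv L\ (\mathrm{mod}\ n)}}\Sigma[i,i+n)-\Sigma[\tau,\tau').$$

The first and last terms are sums along a chain started from $\nu\le\pi/\bar s$, with an independent length less than $n$. Each has expected norm at most $\bar s^{-1}\max_{k\le n}\mathcal E_k$. For the middle term, note that $\{i<\tau\}$ is determined by $\delta_0,\dots,\delta_{i-1}$, and that $\sum_i\Pr(X_i\in\cdot\,,\ i<\tau)=n\pi/\bar s$. Averaging over $L$ and using the Markov property bounds its expected norm by $\mathcal E_n/\bar s$.

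For the second inequality, let the chain be stationary and fix $k\le n$. Put $Z=\Sigma[0,k)$ and $Z'=\Sigma[n,n+k)$. Since $Z-Z'=\Sigma[0,n)-\Sigma[k,n+k)$, we have $\mathrm E\|Z-Z'\|\le2\mathcal E_n$. The vectors $Z$ and $Z'$ are independent given $\delta_{n-1}=1$, so some fixed vector $v$ satisfies

$$\mathrm E\big(\|Z'-v\|\mid\delta_{n-1}=1\big)\le2\mathcal E_n/\bar s.$$

Let $Y=\|Z-v\|$ and $Y'=\|Z'-v\|$. These have the same law, and $\mathrm E|Y-Y'|\le2\mathcal E_n$.

We now use the level-set argument familiar from Cheeger's inequality. Put $p_t=\Pr(Y>t)$. By (G) and the Markov property, the indicators of $\{Y>t\}$ and $\{Y'>t\}$ have covariance at most $\rho p_t(1-p_t)$. So they differ with probability at least $2(1-\rho)p_t(1-p_t)$. If $Y''$ is an independent copy of $Y'$, integration over $t$ gives

$$\mathrm E|Y'-\mathrm EY'|\le\mathrm E|Y'-Y''|=\int_0^\infty2p_t(1-p_t)\,dt\le\frac{2\mathcal E_n}{1-\rho}.$$

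Hence

$$\mathrm EY'\le\mathrm E(Y'\mid\delta_{n-1}=1)+\bar s^{-1}\mathrm E|Y'-\mathrm EY'|\le\frac{4\mathcal E_n}{\bar s(1-\rho)}.$$

Finally, $\mathrm EZ'=0$ implies $\|v\|\le\mathrm EY'$, so $\mathcal E_k\le2\mathrm EY'$. $\square$

Geometric ergodicity without the Gibbs structure would not suffice. If the $Z_i$ are iid standard normal, the chain $(Z_i,Z_{i+1})$ is uniformly ergodic, yet the sums of $Z_{i+1}-Z_i$ telescope.

### 3.3 The exact range of the regenerative standard error

Let $g$ be real valued and not necessarily centered. Run $R$ tours from $\nu$, with lengths $N_t$, sums $S_t$ and total length $\tau_R$. The regenerative estimators (Hobert, Jones, Presnell and Rosenthal, 2002) are

$$\tilde g_R=\frac1{\tau_R}\sum_{t=1}^RS_t,\qquad\hat\gamma^2=\frac R{\tau_R^2}\sum_{t=1}^R(S_t-\tilde g_RN_t)^2.$$

We need two classical facts. First, a nondegenerate variable $Z$ is in the domain of attraction of the normal law (DAN) if and only if

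$$x^2\Pr(|Z|>x)=o\big(\mathrm E[Z^2;|Z|\le x]\big)\quad\text{as }x\to\infty \tag{12}$$

(Feller, 1971, Section XVII.5). Second, for iid copies of $Z$, the ratio $\sum Z_t/(\sum Z_t^2)^{1/2}$ converges in law to $\mathrm N(0,1)$ if and only if $Z$ is in the DAN and has mean zero. The same holds for Student's statistic (Giné, Götze and Mason, 1997).

**Proposition 2.** *For a two-variable Gibbs chain satisfying (G) and (M), and a real estimand $g$, the following are equivalent:*

1. *$\sqrt R(\tilde g_R-\mathrm E_\pi g)/\hat\gamma$ converges in law to $\mathrm N(0,1)$;*
2. *the Student statistic for $\mathrm E_\pi g$ based on iid draws converges in law to $\mathrm N(0,1)$;*
3. *the law of $g$ under $\pi$ is in the DAN.*

*Proof.* We may center $g$. Statements 2 and 3 are equivalent by the theorem just quoted.

The statistic in statement 1 equals $\sum S_t/\big(\sum(S_t-\tilde g_RN_t)^2\big)^{1/2}$. It has the same sign as $\sum S_t/(\sum S_t^2)^{1/2}$. When $\sum S_t\neq0$, the triangle inequality shows that their reciprocals differ by at most $(\sum N_t^2)^{1/2}/\tau_R$, which tends to 0 almost surely. So statement 1 holds if and only if $S_1$ is in the DAN.

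From (9), and from (6) together with $\sum_k(2k^2)^{-1}<1$, we obtain

$$\frac{\pi(|g|>5x)}{20k_0}\le\Pr(|S_1|>x)\le C\sum_{k\ge1}\beta^k\,\pi\big(2k^2|g|>x\big),\qquad x>0. \tag{13}$$

In particular, $S_1$ is nondegenerate. For $r=2,3$, let $\Psi_r(y)=\min\{|y|^r,1\}$. Since $\Psi_r(ty)\le t^3\Psi_r(y)$ for $t\ge1$, (13) implies $\mathrm E\Psi_r(S_1/x)\asymp\mathrm E_\pi\Psi_r(g/x)$ uniformly in $x$.

It is therefore enough to show that (12) is equivalent to $\mathrm E\Psi_3(Z/x)=o(\mathrm E\Psi_2(Z/x))$. This follows from the monotonicity of $\mathrm E[Z^2;|Z|\le x]$ and the formulas

$$\mathrm E\Psi_2(Z/x)=\frac{\mathrm E[Z^2;|Z|\le x]}{x^2}+\Pr(|Z|>x),\qquad 
\mathrm E\Psi_3(Z/x)=\frac3{x^3}\int_0^xt^2\Pr(|Z|>t)\,dt\ \ge\ \Pr(|Z|>x).\qquad\square$$

In the setting of Corollary 1, the posterior density of $\sigma_\theta^2$ has order $x^{-q/2}$ at infinity (Appendix B.3). For $q=5$, the two quantities compared in (12) both have order $x^{1/2}$, so the standard normal limit fails for every minorization of the form (M). For $q=6$ they have orders $1$ and $\log x$, so the limit holds although the posterior variance is infinite.

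## 4 Upper Bounds on the Penalty

### 4.1 A bound from the ranking

We allow random weights here because they arise in Section 4.2.

**Proposition 3.** *Assume (G) and (M), and let the chain be stationary. Let the $\eta_i$ be either identically 1, or iid standard exponential and independent of the chain. Suppose that $g$ is integrable, takes values in a subspace of dimension at most $d$, and vanishes outside a set $O$. Then*

$$\mathrm E\Big\|\sum_{i=0}^{n-1}\eta_ig(X_i)-n\mathrm E_\pi g\Big\|\le C\log\big(2+\min\{d,n\pi(O)\}\big)\,\phi_g(n).$$

*In particular, $\mathcal E_n(g)\le C\log(2+\min\{d,n\})\,\mathcal E_n^*(g)$.*

*Proof.* We first show that the left-hand side is at most

$$C\int_0^n\phi_g(t)\,\frac{dt}t. \tag{14}$$

The integral is at least $c\,\phi_g(n)$, by monotonicity and subadditivity. Lemma 3(iv) and (v), applied to the constant $\mathrm E_\pi g$, give

$$\mathrm E\Big|\sum_i\eta_i-n\Big|\,\|\mathrm E_\pi g\|\le\sqrt n\,\|\mathrm E_\pi g\|\le C\phi_{\mathrm E_\pi g}(n)\le C\phi_g(n).$$

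Also, $\phi_{g-\mathrm E_\pi g}\le2\phi_g$. So in proving (14) we may center $g$.

Consider the tours that start after time 0 and end before time $n$. A time $i\in\{0,\dots,n-1\}$ lies outside these tours only if $\delta_0=\dots=\delta_{i-1}=0$ or $\delta_i=\dots=\delta_{n-1}=0$. This has probability at most $\lambda^i+\lambda^{n-i}$. By Lemma 3(iv), such times contribute at most $C\phi_g(n)$ in total. The remaining times contribute at most $\mathrm E\max_{m\le n}\|\sum_{t\le m}\hat S_t\|$, where the weighted tour sums $\hat S_t$ are iid with mean zero.

Lay out the states of tour $t$ along $[0,\infty)$ in order of rank, giving each an interval whose length is its weight. Let $\zeta_t(u)$ be the value of $g$ at the state covering $u$, and 0 if there is none. Then

$$\hat S_t=\int_0^\infty\big(\zeta_t(u)-\mathrm E\zeta_t(u)\big)\,du.$$

The state covering $u$ has rank $1+\lfloor u\rfloor$ under unit weights. Under exponential weights it has rank $1+\Pi(u)$, with $\Pi(u)$ independent of the tour. In both cases (6) bounds its law by $Ce^{-(1-\beta)u}\pi$. Lemma 3(ii) and (iii) now give

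$$\mathrm E\max_{m\le n}\Big\|\sum_{t\le m}\hat S_t\Big\|\le8\int_0^\infty\phi_g\big(Cne^{-(1-\beta)u}\big)\,du.$$

Subadditivity and a change of variable yield (14).

Finally, for the original $g$ and $t\le n$, Lemma 3(i), (iv) and (v) imply

$$\phi_g(t)\le\min\Big\{1,\ 3\sqrt{dt/n},\ 3\big(1+n\pi(O)\big)t/n\Big\}\,\phi_g(n).$$

Substituting into (14) proves the first assertion. The second follows on applying it to $g-\mathrm E_\pi g$. $\square$

### 4.2 The iterated logarithm for the block Gibbs sampler

For the block Gibbs chain, the factor $\log n$ can be greatly reduced. Write $w_1=\sum_i(\theta_i-\mu)^2$ and $w_2=\sum_im_i(\bar y_i-\theta_i)^2$. For a state $x$, define

$$z(x)=(\log\sigma_\theta^2,\ \log\sigma_e^2),\qquad\omega(x)=\big(\log w_1,\ \log(w_2+\mathrm{SSE})\big).$$

The null set where $w_1=0$ plays no role for the stationary chain.

Given $\xi$, the variance components are independent inverse gamma variables. Their shapes are $\alpha_1=q/2+a$ and $\alpha_2=M/2+b$, and their scales are $w_1/2$ and $(w_2+\mathrm{SSE})/2$. So, from state $x$, the next value of $z$ has density $p(\,\cdot-\omega(x))$, where

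$$p(t_1,t_2)=p_1(t_1)p_2(t_2),\qquad p_l(t)\propto\exp\big(-\alpha_lt-e^{-t}/2\big).$$

Let $f$ be the posterior density of $z$. Then $f(z)=\mathrm E_\pi p(z-\omega(X))$, and

$$K(x,d\tilde x)=\frac{p\big(z(\tilde x)-\omega(x)\big)}{f\big(z(\tilde x)\big)}\,\pi(d\tilde x). \tag{15}$$

The proof below divides the error into three parts. One is supported on a rare set, one is a conditional expectation of a Poisson sum, and one is nearly confined to a subspace of dimension $O(\log^4n)$.

**Proposition 4.** *Assume (2), and suppose that the block Gibbs chain is geometrically ergodic. Then $\mathcal E_n(g)\le C\log(2+\log n)\,\mathcal E_n^*(g)$ for all $n\ge1$, all estimands and all norms.*

*Proof.* By Proposition 3, we may take $n$ large. Center $g$, and put $\ell=\log n$ and $\phi=\phi_g(n)\le4\mathcal E_n^*(g)$.

*The rare set.* The inequalities in (2) are strict, so they survive small changes in $a$ and $b$. Hence both coordinates of $z$ have exponential tails under $\pi$. Fix $C_0$ such that $\pi(|z|_\infty>C_0\ell)\le1/n$ for large $n$, and let

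$$D=\{z:|z|_\infty\le C_0\ell,\ f(z)\ge\ell^2/n\},\qquad O=\{x:z(x)\notin D\}.$$

Then $n\pi(O)\le C\ell^4$. Put $h=gI_{O^c}$. Both $\phi_h(n)$ and $\phi_{g-h}(n)$ are at most $\phi$, so Proposition 3 gives $\mathcal E_n(g-h)\le C\phi\log\ell$. It remains to bound $\mathcal E_n(h)$.

*The Poisson sum.* We generate the chain by the soft local time construction of Popov and Teixeira (2015, Section 4). Let $\Xi$ be a Poisson process of points $(x,t)$, $t>0$, with intensity $\pi(dx)\,dt$, independent of $X_0\sim\pi$. Put $G_0=0$. At step $i$, let $k_i$ be the density of $K(X_{i-1},\cdot)$ with respect to $\pi$. Raise the graph of $G_{i-1}+tk_i$ by increasing $t$ until it meets a new point of $\Xi$. Call this value $\eta_i$, let $X_i$ be the first coordinate of the point, and put $G_i=G_{i-1}+\eta_ik_i$.

The construction has three properties. The sequence $\{X_i\}$ is the stationary Gibbs chain. The $\eta_i$ are iid standard exponential and independent of it. Given $\mathcal F_n=\sigma(X_0,\dots,X_n,\eta_1,\dots,\eta_n)$, the points above the graph of $G_n$ form a Poisson process with the original intensity.

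Let $\Omega$ be the event that $G_n\le6n$ throughout $O^c$. Appendix B.1 shows that $\Pr(\Omega^c)\le1/n$. By Lemma 3(iv), applied to each summand, $\Omega^c$ contributes at most $12\phi$ to the expected norm of $\sum_{i=1}^n(h(X_i)-\mathrm E_\pi h)$. On $\Omega$, write this sum as $\Delta_1+\Delta_2$, where

$$\Delta_1=\sum_{i=1}^n\big(h(X_i)-\eta_iKh(X_{i-1})\big),\qquad\Delta_2=\sum_{i=1}^n\eta_iKh(X_{i-1})-n\mathrm E_\pi h.$$

Define

$$H=\sum_{(x,t)\in\Xi,\ t\le6n}h(x)-6n\mathrm E_\pi h.$$

Since $h$ vanishes on $O$, on $\Omega$ we have

$$\mathrm E(H\mid\mathcal F_n)=\sum_{i=1}^nh(X_i)+\int h\,(6n-G_n)\,d\pi-6n\mathrm E_\pi h=\Delta_1.$$

If $H'$ is an independent copy of $H$, then Jensen's inequality gives

$$\mathrm E\big[\|\Delta_1\|;\Omega\big]\le\mathrm E\|H\|\le\mathrm E\|H-H'\|=\phi_h(12n)\le12\phi.$$

*The subspace.* Appendix B.2 constructs a function $\hat h$, with values in a subspace of dimension at most $C\ell^4$, such that

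$$\|Kh-\hat h\|\le C\phi/n\quad\text{almost everywhere}. \tag{16}$$

By Lemma 3(i), $\phi_{\hat h}(n)\le\phi_{Kh}(n)+C\phi\le C\phi$. Since $\mathrm E_\pi Kh=\mathrm E_\pi h$, Proposition 3 with exponential weights yields

$$\mathrm E\|\Delta_2\|\le\mathrm E\Big\|\sum_{i=1}^n\eta_i\hat h(X_{i-1})-n\mathrm E_\pi\hat h\Big\|+C\phi\le C\phi\log\ell.$$

Adding the contributions completes the proof. $\square$

## 5 Examples: Histograms That Force the Penalties

### 5.1 Rare cells in which a chain can stay

An iid sample rarely visits a very small cell twice. A Markov chain that enters such a cell may remain there for several steps.

**Lemma 2.** *Consider a stationary Markov chain with invariant law $\pi$, and disjoint sets $A_1,\dots,A_J$ with union $A$. Suppose that*

$$0<c_1\le n\sqrt J\,\pi(A_j)\le c_2\quad\text{for all }j,$$

*and that from every point of $A_j$ the next state lies in $A_j$ with probability at least $p_0\in(0,1)$. Let $g=(I_{A_1},\dots,I_{A_J})$, with the maximum norm. There are $J_0$ and $c>0$, depending only on $c_1,c_2,p_0$, such that for $J\ge J_0$,*

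$$\mathcal E_n(I_A)\ge cJ^{1/4}\mathcal E_n^*(I_A)\qquad\text{or}\qquad\mathcal E_n(g)\ge c\,(\log J)\,\mathcal E_n^*(g).$$

*Proof.* Put $m=n\pi(A)\ge c_1\sqrt J$, and let $L$ count the visits to $A$ before time $n$. If $\Pr(L\ge m/2)\le\frac12$, then $\mathcal E_n(I_A)\ge m/4$. Since $\mathcal E_n^*(I_A)\le\sqrt m$, the first inequality holds.

Suppose instead that $\Pr(L\ge m/2)>\frac12$. Let $k=\lfloor\log J/(4\log(1/p_0))\rfloor$. Begin a trial at the first visit to $A$, and let it consist of $k$ consecutive states. Begin each later trial at the first visit to $A$ after the preceding trial ends. A trial succeeds if all its states lie in one $A_j$. Given the history at its start, this has probability at least $p_0^k\ge J^{-1/4}$.

When $L\ge m/2$, at least $r=\lceil m/(2k)\rceil-1$ trials finish before time $n$. The chance that the first $r$ trials all occur and fail is at most $(1-J^{-1/4})^r$, which is below $\frac14$ for large $J$. So, with probability at least $\frac14$, some cell receives at least $k$ visits. Hence $\mathcal E_n(g)\ge(k-c_2)/4$.

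The iid cell counts $L_j^*$ satisfy $\max_jL_j^*\le1+\sum_j\binom{L_j^*}2$. Therefore $\mathcal E_n^*(g)\le1+c_2+c_2^2/2$, and the second inequality holds. $\square$

### 5.2 The block Gibbs sampler

We apply Lemma 2 to the marginal chain $\{z(X_i)\}$ in the quadrant $z_1\le0\le z_2$. Put $b'=b+(M-1)/2$, which is positive by (2). Appendix B.3 establishes two facts that hold uniformly on this quadrant:

$$f(z)\asymp\exp\big(|a|z_1-b'z_2\big),\qquad\pi\big(|\omega-z|_\infty\le C\mid z\big)\ge\tfrac12. \tag{17}$$

For $J\le(\log n)/|a|$, define

$$A_j=(-j,1-j]\times[t_j,t_j+1),\qquad t_j=\frac{\log(n\sqrt J)-|a|j}{b'},\qquad j=1,\dots,J.$$

These unit squares are disjoint and lie in the quadrant. By the first part of (17), each has posterior probability of order $1/(n\sqrt J)$. By the second part, the chain stays in its current square with probability at least $\frac12\min\{p(t):|t|_\infty\le C+1\}>0$.

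Take $J=\min\{d,\lfloor(\log n)/|a|\rfloor\}$. Under geometric ergodicity, Proposition 3 bounds the error ratio for scalar estimands. The first alternative of Lemma 2 is thus impossible for large $J$, and the histogram has error ratio at least $c\log J$. When $J$ is bounded, Proposition 1 supplies a constant lower bound. Together with Propositions 3 and 4, this proves our main result.

**Proposition 5.** *Assume (2), and suppose that the block Gibbs chain is geometrically ergodic. Then, uniformly in $n,d\ge1$,*

$$\kappa(n,d)\asymp\log\big(2+\min\{d,\log n\}\big).$$

*For all large $n$, a histogram of $(\sigma_\theta^2,\sigma_e^2)$ with $O(\log n)$ rectangular cells has an error ratio of order $\log\log n$ in the maximum norm.*

For the styrene exposure data analyzed by T&H, $q=13$ and $M=39$, so the proposition applies under the standard diffuse prior. The cells lie along the curve $\sigma_e^{38}/\sigma_\theta=n\sqrt J$.

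### 5.3 The alternative sampler

When $\sigma_\theta$ is small, the alternative sampler moves $\mu$ by only about $\sigma_\theta$ per iteration. This creates many more cells in which it can stay. For $0<\epsilon\le1$ and $1\le j\le J\le1/\epsilon$, let

$$A_j=\big\{(\mu,\sigma^2):(j-1)\epsilon\le\mu<j\epsilon,\ \ \epsilon\le\sigma_\theta\le2\epsilon,\ \ 1\le\sigma_e^2\le2\big\}.$$

Appendix B.3 shows that $\pi(A_j)\asymp\epsilon^{1+2|a|}$. It also shows that the $(\mu,\sigma^2)$-chain stays in $A_j$ with probability bounded below, uniformly in $\epsilon$ and $j$. Choose

$$J=\min\big\{d,\lfloor n^{1/(1+2|a|)}\rfloor\big\},\qquad\epsilon=(n\sqrt J)^{-1/(1+2|a|)}.$$

Then $J\le1/\epsilon$, and either alternative in Lemma 2 gives $\kappa'(n,d)\ge c\log J$ for large $J$. Combining this with Proposition 3 gives the following.

**Proposition 6.** *Assume (2). Then $\kappa'(n,d)\ge c\log\min\{d,n\}$ whenever $\min\{d,n\}$ is sufficiently large. If the alternative chain is geometrically ergodic, then also $\kappa'(n,d)\le C\log(2+\min\{d,n\})$.*

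## 6 Discussion

For a geometrically ergodic block Gibbs chain and estimands of bounded dimension, the expected Gibbs and iid errors agree up to constants at every run length. No moment beyond the first is needed. Without a bound on the dimension, the comparison loses a factor of exact order $\log\log n$.

The extremal histograms have cells whose expected counts tend to zero. They mark the limit of a uniform guarantee and do not suggest trouble in routine use. Our constants depend on the data and the prior, and we have not tracked their growth with $q$. The fixed-length comparisons assume a stationary start, although the upper bounds carry over to $X_0\sim\nu$ because $\nu\le\pi/\bar s$.

T&H asked whether the alternative chain is geometrically ergodic. We do not address that question, but Propositions 5 and 6 separate the two blockings whatever its answer. Where the alternative chain is geometrically ergodic, its penalty has the largest order that (G) and (M) permit.

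# APPENDICES

## A Background on Sums of Independent Random Vectors

The following facts rest on standard symmetrization and Poissonization arguments; see Ledoux and Talagrand (1991, Chapters 2, 4 and 6).

**Lemma 3.** *Let $\zeta$ and $\zeta'$ be integrable random vectors, and let $n\ge1$ be an integer.*

*(i) $\phi_\zeta(t)$ is a seminorm in $\zeta$, and it does not increase when $\zeta$ is replaced by a conditional expectation. It is nondecreasing and subadditive in $t$, and is at most $t\mathrm E\|\zeta\|$.*

*(ii) If $\Pr(\zeta\in A)\le c\Pr(\zeta'\in A)$ whenever $0\notin A$, then $\phi_\zeta(t)\le\phi_{\zeta'}(ct)$.*

*(iii) $\mathrm E\max_{m\le n}\|\sum_{j\le m}(\zeta_j-\mathrm E\zeta)\|\le8\phi_\zeta(n)$. If $\mathrm E\zeta=0$, then $\phi_\zeta(n)\le4\mathrm E\|\sum_{j\le n}\zeta_j\|$.*

*(iv) For every event $A$, $\mathrm E[\|\zeta\|;A]\le3(\Pr(A)+1/n)\,\phi_\zeta(n)$.*

*(v) If $\zeta$ takes values in a subspace of dimension at most $d$, then $\phi_\zeta(t)\le3\sqrt{dt/n}\,\phi_\zeta(n)$ for $0<t\le n$.*

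*Proof.* Adding an independent centered vector cannot decrease an expected norm. Parts (i) and (ii) follow from this, the triangle and Jensen inequalities, and superposition of Poisson processes.

For (iii), let $a_m=\mathrm E\|\sum_{j\le m}r_j\zeta_j\|$, which is nondecreasing and subadditive. Since $\Pr(\Pi(n)\ge n)\ge\frac12$ and $\mathrm E\lceil\Pi(n)/n\rceil\le2$, we have $a_n/2\le\phi_\zeta(n)\le2a_n$. Symmetrization and Lévy's inequality bound the expected maximum by $4a_n$. For centered $\zeta$, desymmetrization gives $a_n\le2\mathrm E\|\sum_{j\le n}\zeta_j\|$.

For (iv), let $t=\min\{n,1/\Pr(A)\}$. Restricting to outcomes in which exactly one copy of $A$ occurs gives

$$\phi_\zeta(n)\ge\phi_{\zeta I_A}(t)\ge te^{-t\Pr(A)}\mathrm E[\|\zeta\|;A]\ge\tfrac t3\,\mathrm E[\|\zeta\|;A].$$

For (v), John's theorem provides a Euclidean norm on the subspace with $|\cdot|\le\|\cdot\|\le\sqrt d\,|\cdot|$. Let $m=\lfloor n/t\rfloor\ge n/(2t)$, and let $Z_1,\dots,Z_m$ be independent copies of the sum that defines $\phi_\zeta(t)$. By the Khintchine and Cauchy–Schwarz inequalities,

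$$\phi_\zeta(n)\ge\mathrm E\Big|\sum_{l\le m}r_lZ_l\Big|\ge\frac1{\sqrt3}\,\mathrm E\Big(\sum_{l\le m}|Z_l|^2\Big)^{1/2}\ge\sqrt{\frac m{3d}}\ \phi_\zeta(t).\qquad\square$$

## B Technical Details

### B.1 Bounding the soft local time

We start with an exponential bound of a standard type; see Jiang, Sun and Fan (2018) for sharper versions. If $0\le\psi\le\epsilon:=(1-\rho)/2$, then

$$\mathrm E\prod_{i=0}^{n-1}\big(1+\psi(X_i)\big)\le(1+2\mathrm E_\pi\psi)^n. \tag{18}$$

To see this, note that the operator $\sqrt\psi\,K^j\sqrt\psi$ has norm at most $\mathrm E_\pi\psi+\epsilon\rho^j$. Thus, for $i_1<\dots<i_k$,

$$\mathrm E\prod_{l=1}^k\psi(X_{i_l})\le\mathrm E_\pi\psi\prod_{l=2}^k\big(\mathrm E_\pi\psi+\epsilon\rho^{\,i_l-i_{l-1}}\big).$$

Expand the product and sum over all index sets. There are at most $\binom nr$ choices for the $r$ indices that carry a factor $\mathrm E_\pi\psi$. The run of other indices following each of them contributes at most $\sum_{m\ge0}(\epsilon\sum_{j\ge1}\rho^j)^m\le2$. This proves (18).

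By (15), $G_n(x)=\Lambda(z(x))/f(z(x))$, where $\Lambda(z)=\sum_{i=1}^n\eta_i\,p(z-\omega(X_{i-1}))$. Let $t=(1-\rho)/(4\sup p)$. Integrate out the $\eta_i$, use $(1-y)^{-1}\le1+2y$ for $0\le y\le\frac12$, and apply (18) with $\psi=2tp(z-\omega(\cdot))$. This gives $\mathrm Ee^{t\Lambda(z)}\le e^{4tnf(z)}$, so

$$\Pr\big(\Lambda(z)>5nf(z)\big)\le e^{-t\ell^2},\qquad z\in D.$$

Choose an $n^{-2}$-net of $D$ consisting of $O(n^4\ell^2)$ points of $D$. For large $n$, with probability at least $1-1/n$, we have $\Lambda\le5nf$ on the net and $\sum\eta_i\le2n$. Both $p$ and $f$ are Lipschitz. On this event, therefore, $\Lambda\le5nf+C/n\le6nf$ throughout $D$. Hence $\Pr(\Omega^c)\le1/n$.

### B.2 Approximating $Kh$ in low dimension

Each $p_l$ is entire. It is bounded on the strip $|\mathrm{Im}\,t|\le1$, because $\alpha_l>0$ and $\cos1>0$. By Cauchy's estimates, on any real interval of length 1 its Taylor polynomial of degree $m-1$ about the midpoint has error at most $C2^{-m}$.

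Take $m=\lceil2\log_2n\rceil$, and cover $D$ by $O(\ell^2)$ disjoint unit squares. Let $\mathcal P$ be the space of functions that, on each square, are polynomials of degree less than $m$ in each variable. Its dimension is $O(\ell^4)$. For every $\omega\in\mathbb R^2$, products of Taylor polynomials give a $\hat p_\omega\in\mathcal P$, continuous in $\omega$, with $|p(z-\omega)-\hat p_\omega(z)|\le Cn^{-2}$ on $D$.

Let $\bar h(z)=\mathrm E_\pi(h\mid z)$. Then $Kh(x)=\int_Dp(z-\omega(x))\bar h(z)\,dz$. Define

$$\hat h(x)=\int_D\hat p_{\omega(x)}(z)\,\bar h(z)\,dz.$$

Its values lie in a linear image of $\mathcal P$. Since $f\ge1/n$ on $D$, Lemma 3(iv) gives

$$\|Kh-\hat h\|\le Cn^{-2}\int_D\|\bar h\|\,dz\le Cn^{-1}\mathrm E_\pi\|h\|\le C\phi/n,$$

which is (16).

### B.3 Posterior calculations

Let $v_i=\sigma_\theta^2+\sigma_e^2/m_i$. Integrating out $\theta$ gives

$$\pi(\mu,\sigma^2)\propto(\sigma_\theta^2)^{-a-1}(\sigma_e^2)^{-b-1-(M-q)/2}e^{-\mathrm{SSE}/(2\sigma_e^2)}\prod_{i=1}^qv_i^{-1/2}e^{-(\bar y_i-\mu)^2/(2v_i)}. \tag{19}$$

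Given $\sigma^2$, the variable $\mu$ is normal with variance $(\sum_iv_i^{-1})^{-1}$, and its mean is a convex combination of the $\bar y_i$. Given $(\mu,\sigma^2)$, the $\theta_i$ are independent, with

$$\frac{\theta_i-\mu}{\sigma_\theta}\sim\mathrm N\Big(\frac{\sigma_\theta(\bar y_i-\mu)}{v_i},\ \frac{\sigma_e^2}{m_iv_i}\Big). \tag{20}$$

**Marginal densities.** If $\sigma_\theta^2+\sigma_e^2\ge1$, then $v_i\asymp\sigma_\theta^2+\sigma_e^2$, and the integral over $\mu$ of the product in (19) has order $(\sigma_\theta^2+\sigma_e^2)^{-(q-1)/2}$. Passing to logarithmic coordinates gives the first part of (17).

Under the standard diffuse prior, the factor $(\sigma_e^2)^{-1-(M-q)/2}e^{-\mathrm{SSE}/(2\sigma_e^2)}$ is integrable, since $\mathrm{SSE}>0$ forces $M>q$. So the density of $\sigma_\theta^2$ at $x\ge1$ has order $x^{-1/2}x^{-(q-1)/2}=x^{-q/2}$.

**The second part of (17).** Condition on $\sigma^2$ with $\sigma_\theta^2\le1\le\sigma_e^2$. Then $v_i\asymp\sigma_e^2$, and $\mu$ has bounded mean and variance of order $\sigma_e^2$. The coefficient of $\mu$ in $\mathrm E(\theta_i\mid\mu,\sigma^2)$ is $\sigma_e^2/(m_iv_i)\asymp1$. By (20), each of $(\theta_i-\mu)/\sigma_\theta$ and $(\bar y_i-\theta_i)/\sigma_e$ is therefore normal, with bounded mean and with variance bounded away from 0 and $\infty$. Since $\mathrm{SSE}/\sigma_e^2$ is bounded, the variables

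$$\log\frac{w_1}{\sigma_\theta^2}\qquad\text{and}\qquad\log\frac{w_2+\mathrm{SSE}}{\sigma_e^2}$$

are tight, uniformly over the quadrant. They are the coordinates of $\omega-z$.

**The cells of Section 5.3.** On these cells, all factors of (19) except $(\sigma_\theta^2)^{-a-1}$ are bounded away from 0 and $\infty$. Hence $\pi(A_j)\asymp\epsilon^{1+2|a|}$.

Start at $(\mu,\sigma^2)\in A_j$, and let $\bar\theta$ be the average of the new $\theta_i$. Note that (2) implies $q\ge2$. By (20), with probability at least $\frac12$,

$$|\bar\theta-\mu|\le C\epsilon,\qquad\epsilon^2/C\le\sum_i(\theta_i-\bar\theta)^2\le C\epsilon^2,\qquad w_2\le C.$$

Given $\theta$, the next state is generated by

$$\tilde\sigma_\theta^2\sim\mathrm{IG}\Big(\frac{q-1}2+a,\ \frac12\sum_i(\theta_i-\bar\theta)^2\Big),\qquad\tilde\mu\mid\tilde\sigma_\theta^2\sim\mathrm N\big(\bar\theta,\tilde\sigma_\theta^2/q\big),$$

and, independently, $\tilde\sigma_e^2\sim\mathrm{IG}\big(\alpha_2,(w_2+\mathrm{SSE})/2\big)$. On the event above, the vector

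$$\big(\tilde\mu/\epsilon-(j-1),\ \tilde\sigma_\theta/\epsilon,\ \tilde\sigma_e^2\big)$$

has a positive continuous density whose parameters lie in a compact set that does not depend on $\epsilon$ or $j$. Its probability of falling in $[0,1)\times[1,2]\times[1,2]$ is thus bounded below. This is the event that the chain stays in $A_j$.
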